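# Limits of dual-based methods for infinite network flow problems with supplies and demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no node has a demand, discounted infinite network flow problems can be solved to any certified accuracy by finite computations. We determine how much of this survives when demands are allowed. Our networks are feasible and layered, with bounded integer supplies, computable data, sub-exponential growth and an outgoing arc at every node. We construct one such network, with three nodes per stage, on which every algorithm that lists finitely supported dual solutions converges more slowly than every computable rate. We also show that the worst-case guarantees depend on whether two quantities are bounded: the number of nodes in a stage and the total flow entering it. The four cases have four different answers, ranging from a computable optimal flow to a fixed gap between the optimal value and the cost of every computable flow. The algorithms behind these guarantees may depend on the network. Finally, with discount factor $\beta$ and at most $\sigma$ units of supply per stage, a single primal-dual method reaches accuracy $\epsilon$ after at most $(\sigma+o(1))\log_{1/\beta}(1/\epsilon)$ revisions of its answer. This count is asymptotically optimal among deterministic methods.

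## 1 Introduction

Discounting lets a planner neglect distant costs. It does not let the planner neglect distant obligations. A delivery due many years from now can forbid the disposal of stock today, and the cost of keeping that stock is paid today. How much can finite computation achieve when the future acts through feasibility as well as cost?

The planning horizon approach solves longer and longer truncations of the problem (Bean and Smith, 1984). A second approach treats the problem as a countably-infinite linear program. For network flows, Sharkey and Romeijn (2008) and Ryan et al. (2018) give simplex methods that converge in value, although a pivot may take infinite time. The shadow simplex method of Ghate et al. (2010) has finite iterations, but works with truncations whose solutions can be extended. Nourollahi and Ghate (2017) study duality, and Ghate et al. (2021) and Smith and Ryan (2026) carry simplex ideas to wider classes of problems.

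Our starting point is the work of Ryan and Smith (2018). They give finitely implementable dual-ascent and primal-dual methods for *pure supply* networks, in which no node has a demand. This class contains deterministic dynamic programs. They close by proposing extensions to networks with both supplies and demands, and they show that their spanning-tree argument breaks down there.

We show that the obstacle applies to all algorithms. On one network with three nodes per stage, the error of any computed sequence of finitely supported dual solutions eventually stays above any given computable sequence that decreases to zero (Theorem 5).

We also locate the boundary of what is possible, for the layered networks defined in Section 2. Call the number of nodes in a stage its *width*, and the total flow entering it its *stock*. Bounded stock restores vanishing error bounds at any width. Bounded width does not, but it guarantees computable flows of nearly optimal cost. If both grow, however slowly, even that guarantee is lost (Theorem 1). The positive parts of this classification provide an algorithm for each network, which may have finitely many facts about that network built in.

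One quantitative guarantee needs no such information. The set of feasible plans for the first $t$ stages shrinks as the horizon grows, but at most once per unit of stock at stage $t$. This yields a primal-dual method that rarely revises its answer, and a lower bound matches it (Theorems 2 and 3).

The closest earlier results that we know come from computability theory. Specker (1949) constructed a computable monotone sequence with a noncomputable limit. Manaster and Rosenstein (1972) showed that computable instances of Hall's theorem can lack computable matchings, and Kierstead (1983) recovered such matchings under an expansion condition. We borrow standard diagonal and priority arguments from this area, along with the computability of isolated branches of trees (see Jockusch and Soare, 1972). We have not found the classification, the bounded-width theorem, the three-node lower bound or the revision bounds in earlier work.

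Section 2 sets up the model and states the classification. Section 3 gives the primal-dual method. Section 4 treats bounded width, Section 5 contains the counterexamples, and Section 6 concludes. The appendix gives a counterexample to an error estimate in Ryan and Smith (2018), on which our results do not rely.

## 2 Infinite networks with supplies and demands

A *network* has supplies $b_i$ at its nodes and costs $c_{ij}$ on its uncapacitated arcs. A negative supply is a demand. We fix a rational $\beta\in(0,1)$ and assume the following.

(N1) The nodes are partitioned into finite nonempty stages $N_0,N_1,\dots$, and every arc goes from some $N_t$ to $N_{t+1}$.

(N2) The supplies are integers, uniformly bounded in absolute value, and the *width* $w_t:=\#(N_t)$ grows sub-exponentially.

(N3) Costs are rational, with $0\le c_{ij}\le\beta^t$ for $i\in N_t$.

(N4) Every node has an outgoing arc.

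Assumption (N4) says that a surplus can always be passed on. It is a real restriction when there are demands. Lemmas 1–3 do not use it. Our counterexamples are also connected and have an incoming arc at every node outside $N_0$. They therefore meet every assumption of Ryan and Smith (2018) other than $b\ge0$.

The problem is

$$
Z^*:=\min\Big\{Z(x):=\sum_{(i,j)}c_{ij}x_{ij}\ :\ \sum_jx_{ij}-\sum_jx_{ji}=b_i\ \text{ for all } i,\quad x\ge0\Big\}.
$$

All networks below are feasible. A vector $\pi$ is *dual feasible* if $\pi_i-\pi_j\le c_{ij}$ on every arc. If it also has finite support, then $D(\pi):=\sum_ib_i\pi_i\le Z^*$, as one sees by multiplying the balance equations by $\pi$.

Write $b(X):=\sum_{i\in X}b_i$. The *stock* $B_t:=\sum_{r<t}b(N_r)$ equals the total flow entering $N_t$ under any feasible flow. Hence the cost incurred on arcs leaving stages $t,t+1,\dots$ is at most

$$
\epsilon_t:=\sum_{r\ge t}\beta^rB_{r+1}.
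$$

By (N2), $\epsilon_t\le C\theta^t$ for some rationals $C$ and $\theta<1$.

### 2.1 Three levels of finite computation

A network is *computable* if an algorithm lists, on input $t$, the nodes of $N_t$ with their supplies, outgoing arcs and costs. A real number is computable if an algorithm approximates it to any requested precision. A flow is computable if one algorithm does this for all its entries. The bound on $\epsilon_t$ shows that a computable feasible flow in a computable network has a computable cost.

**Definition 1.** A computable network is

(i) *solvable* if it has a computable optimal flow;

(ii) *certifiable* if an algorithm, on input $n$, computes a feasible flow $x^n$ and lists a finitely supported, rational, dual feasible $\pi^n$, with $Z(x^n)-D(\pi^n)\to0$;

(iii) *approximable* if for every $\epsilon>0$ some computable feasible flow costs at most $Z^*+\epsilon$.

Each property implies the next. For the first implication, use optimal dual solutions of the truncations in Lemma 1 below. Certifiability is the guarantee sought by a finitely implementable primal-dual method, and it implies that $Z^*$ is computable.

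**Theorem 1** (Classification)**.** Let $f\ge1$ and $g\ge2$ be computable nondecreasing integer functions. The following holds for the feasible computable networks that satisfy (N1)–(N4) and have $B_t\le f(t)$ and $w_t\le g(t)$ for all $t$.

| | $g$ bounded | $g$ unbounded |
|---|---|---|
| **$f$ bounded** | All are solvable. | All are certifiable, but not all are solvable. |
| **$f$ unbounded** | All are approximable, but not all are certifiable. | Not all are approximable. |

The pure supply networks in the class are always certifiable. They are all solvable if and only if $g$ is bounded.

The proof is assembled at the end of Section 5.

### 2.2 Truncations and cuts

A *$T$-flow* is a nonnegative flow on the arcs leaving $N_0,\dots,N_{T-1}$ that satisfies the balance equations in those stages. Let $Z_T$ be the least cost of a $T$-flow. For $t\le T$, let $F(t,T)$ be the set of $t$-flows that extend to $T$-flows. Let $F(t,\infty)$ be the set of those that extend to feasible flows.

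**Lemma 1.** We have $F(t,\infty)=\bigcap_TF(t,T)$, and every integer member of this set has an integer feasible extension. Moreover, $Z_T\uparrow Z^*$ and there is an integer optimal flow.

*Proof.* The $T$-flows form a polytope with integer vertices, as do those that extend a given integer $t$-flow. An arc entering $N_r$ carries at most $B_r$. So every sequence of $T$-flows with $T\to\infty$ has a subsequence that converges pointwise to a feasible flow. This proves the first sentence. A limit of integer optimal $T$-flows costs at most $\lim Z_T\le Z^*$, which proves the second. □

A *cut sequence* on $[t,T]$ is a sequence $X=(X_t,\dots,X_T)$ of sets $X_r\subseteq N_r$ such that every arc entering $X_{r+1}$ has its tail in $X_r$. Put $b(X):=\sum_{r=t}^{T-1}b(X_r)$. The sets $\emptyset$ and $N_r$ are called *trivial*. Writing $x(X_r)$ for the flow entering $X_r$, the balance equations give

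$$
x(X_{r+1})=x(X_r)+b(X_r)-\big(\text{flow from }X_r\text{ to }N_{r+1}\setminus X_{r+1}\big).\tag{1}
$$

**Lemma 2** (Cut conditions)**.** Let $t<T$. A $t$-flow $y$ lies in $F(t,T)$ if and only if every cut sequence $X$ on $[t,T]$ with $X_T$ trivial satisfies

$$
y(X_t)+b(X)\ \ge\ \begin{cases}0&\text{if }X_T=\emptyset,\\ B_T&\text{if }X_T=N_T.\end{cases}
$$

*Proof.* By the theorem of Gale (1957), a finite uncapacitated network with total supply zero has a feasible flow if and only if every node set with no entering arc has nonnegative total supply. Apply this to stages $t,\dots,T$, after adding the inflow of $y$ to the supplies in $N_t$ and contracting $N_T$ to one node with supply $-B_T$. □

We say that a network has *computable horizons* if there is a computable function $T(t)\ge t$ with $F(t,T(t))=F(t,\infty)$ for all $t$.

**Lemma 3.** In a computable network with computable horizons, an algorithm extends any given integer $y\in F(t,\infty)$ to an integer feasible flow.

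*Proof.* Find an integer $T(t+1)$-flow that extends $y$ and keep its first $t+1$ stages. The result lies in $F(t+1,\infty)$, so the step can be repeated. □

## 3 A primal-dual method with few revisions

The *deficit* of the interval $[t,T]$ is

$$
\delta(t,T):=\max\{-b(X):X\text{ is a cut sequence on }[t,T]\text{ with }X_T=\emptyset\}.
$$

It measures the demand in the interval that must be met from earlier supplies. The deficit is a nonnegative integer, and it is at most $B_t$ by Lemma 2. It is nondecreasing in $T$, since such a cut sequence can be padded with empty sets.

This one integer detects every change in $F(t,T)$. The proof uses the uncrossing argument familiar from bipartite matching (Dulmage and Mendelsohn, 1958).

**Lemma 4.** If $t\le T<T'$ and $\delta(t,T)=\delta(t,T')$, then $F(t,T)=F(t,T')$.

*Proof.* Let $y\in F(t,T)$. We check the conditions of Lemma 2 for a cut sequence $X$ on $[t,T']$. If $X_{T'}=N_{T'}$, then (N4) forces $X_r=N_r$ for all $r$, and the condition holds with equality.

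Suppose that $X_{T'}=\emptyset$. Let $W$ attain $\delta(t,T)$, and pad it with empty sets. Stagewise unions and intersections of cut sequences are cut sequences. Thus $b(X\cup W)\ge-\delta(t,T')=b(W)$, and

$$
b(X\cap W)=b(X)+b(W)-b(X\cup W)\le b(X).
$$

Since $X\cap W$ is empty from stage $T$ on and $y\in F(t,T)$,

$$
y(X_t)+b(X)\ge y(X_t\cap W_t)+b(X\cap W)\ge0.\qquad\square
$$

---

**Deficit Method**

1. (Initialization) Input a stage $t$ and set $T\leftarrow t$.
2. (Announce) Solve the $T$-stage problem and its dual, with the costs of all arcs leaving stages $t$ and later replaced by zero. Let $y$ be the first $t$ stages of an integer optimal flow. Let $\pi$ be an optimal dual solution, equal to zero from stage $T$ on. Announce $(y,\pi)$.
3. (Scan) Search for the least $T'>T$ with $\delta(t,T')>\delta(t,T)$. If one is found, set $T\leftarrow T'$ and return to Step 2.

---

Every announcement after the first is a *revision*. Each is made after finitely many operations. The final scan never ends.

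**Theorem 2** (Few revisions)**.** On a feasible network satisfying (N1)–(N4), the Deficit Method makes at most $B_t$ revisions. Every announced $\pi$ is dual feasible. In the last announcement, $y$ extends to a feasible flow, and every such extension $x$ satisfies

$$
D(\pi)\le Z^*\le Z(x)\le D(\pi)+\epsilon_t.
$$

*Proof.* Each revision raises the deficit, which is an integer between $0$ and $B_t$. The costs in Step 2 do not exceed the true costs, so $\pi$ is dual feasible. By finite linear programming duality, $D(\pi)$ is the cost of $y$. After the last announcement the deficit stays constant, so $y\in F(t,\infty)$ by Lemmas 4 and 1. An extension adds at most $\epsilon_t$ to the cost. □

For the matching lower bound we use a network that recurs below. The *ladder* has two nodes in stage $t$: a holding node $h_t$ with supply $b_t$, and a disposal node $d_t$ with supply zero. The arc $(h_t,h_{t+1})$ costs $\beta^t$. The arcs $(h_t,d_{t+1})$ and $(d_t,d_{t+1})$ are free.

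The ladder is feasible exactly when $B_t\ge0$ for all $t$. A $T$-flow can discard at most $\min_{r<u\le T}B_u$ units from $h_0,\dots,h_r$ in total. These bounds are nondecreasing in $r$, so they can all be attained at once. Therefore

$$
Z_T=\sum_{r<T}\beta^r\Big(B_{r+1}-\min_{r<u\le T}B_u\Big),\qquad Z^*=\sum_{r\ge0}\beta^r\Big(B_{r+1}-\min_{u>r}B_u\Big).\tag{2}
$$

An *$\epsilon$-estimator* for a class of networks is a deterministic rule, not necessarily computable, that announces estimates of $Z^*$, each after reading finitely many stages. On each network in the class it must make a last announcement, which must be within $\epsilon$ of $Z^*$.

**Theorem 3** (Revisions are necessary)**.** Fix $t\ge1$, nonnegative integers $b_0,\dots,b_{t-1}$ and $\epsilon<\beta^{t-1}/2$. Consider the feasible ladders with these initial supplies and with $b_r\in\{-1,0\}$ for $r\ge t$. Every $\epsilon$-estimator for this class makes at least $B_t$ revisions on some member.

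*Proof.* Start with the ladder that has no demands. Given a ladder with $j<B_t$ demands, run the estimator up to its last announcement. Add a unit demand at a stage later than $t$, later than the existing demands, and later than every stage read so far. The new ladder is feasible.

No term of $Z^*$ in (2) decreases, and the term with $r=t-1$ increases by $\beta^{t-1}>2\epsilon$. On the new ladder the estimator repeats all its earlier announcements and must then make another. Do this $B_t$ times. □

**Corollary 1.** Fix $\beta$ and an integer $\sigma\ge1$. Consider the feasible networks satisfying (N1)–(N4) whose positive supplies total at most $\sigma$ in each stage. The least worst-case number of revisions of an $\epsilon$-estimator for this class is $(\sigma+o(1))\log_{1/\beta}(1/\epsilon)$ as $\epsilon\to0$.

*Proof.* Here $B_t\le\sigma t$. Apply Theorem 2 with the least $t$ such that $\sigma\sum_{r\ge t}(r+1)\beta^r\le\epsilon$. Apply Theorem 3 with initial supplies $\sigma$ and the largest $t$ such that $\beta^{t-1}>2\epsilon$. □

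**Remark 1.** Integer supplies are essential. With $t=1$, $b_0=1$ and demands of size $3\epsilon$, the same adversary forces $\lfloor1/(3\epsilon)\rfloor$ revisions. The proof also shows that no single rule can always recognize its final estimate, even with width two and stock one. This is why the algorithm in the next result depends on the network. ◁

**Proposition 1.** A feasible computable network satisfying (N1)–(N4) is certifiable if $b\ge0$ or if $\liminf_tB_t<\infty$.

*Proof.* We first show that the network has computable horizons. If $b\ge0$, all deficits vanish, and Lemmas 4 and 1 give $T(t)=t$.

Otherwise choose $M$ so that $J:=\{t:B_t\le M\}$ is infinite. Put $\delta_t:=\lim_T\delta(t,T)$. Let $k\le M$ be the largest value that $\delta_t$ takes infinitely often on $J$. Choose $t_0$ so that $\delta_t\le k$ for all $t\in J$ with $t\ge t_0$. The numbers $M$, $k$ and $t_0$ are built into the algorithm.

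Given $s$, search for a pair $(t,T)$ with $t\in J$, $t\ge\max\{s,t_0\}$ and $\delta(t,T)=k$. Such a pair exists, and any such pair has $\delta(t,T)=\delta_t$. Hence $F(t,T)=F(t,\infty)$. Restricting to the first $s$ stages gives $F(s,T)=F(s,\infty)$, as required.

Now execute Step 2 of the Deficit Method with $t=n$ and $T=T(n)$, and extend $y$ by Lemma 3. The resulting gap is at most $\epsilon_n$. □

## 4 Networks of bounded width

A forest is *computable* if an algorithm lists each of its finite levels, together with the parent of each vertex in the preceding level. The following fact is standard.

**Lemma 5.** If infinitely many levels of a computable forest have at most $M$ vertices, then every infinite branch is computable.

*Proof.* There are at most $M$ infinite branches. A given one therefore has a vertex $v$ that lies on no other. To find its vertex at a later level $r$, inspect deeper levels until all descendants of $v$ at the inspected level have the same ancestor at level $r$. König's lemma shows that this eventually happens. □

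Lemma 5 cannot be applied directly to flows, because a growing stock can be divided among a few nodes in more and more ways. We apply it to cut sequences instead. Either some cut splits the network into two narrower feasible networks, or the network has computable horizons.

**Theorem 4** (Computable feasible flows)**.** A feasible computable network satisfying (N1)–(N3) and $\liminf_tw_t<\infty$ has a computable integer feasible flow.

*Proof.* We use induction on $w:=\liminf_tw_t$. For $X\subseteq N_r$, define

$$
\mu_r(X):=\max\{x(X):x\text{ is an }r\text{-flow}\}.
$$

This integer can be computed from $r$ and $X$, lies between $0$ and $B_r$, and is attained by an integer flow. Define the *excess* of a step $(X_r,X_{r+1})$ of a cut sequence to be

$$
\mu_r(X_r)+b(X_r)-\mu_{r+1}(X_{r+1}).
$$

By (1), the excess is a nonnegative integer. Call a cut sequence *tight* if all its sets are nontrivial and all its steps have excess zero.

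*Case 1: an infinite tight sequence starts at some stage $t_0$.* This case cannot occur when $w=1$.

Form a forest whose vertices at level $r\ge t_0$ are the last sets of the tight sequences on $[t_0,r]$. As the parent of a vertex, take the first set, in a fixed order, that precedes it in such a sequence. All levels are nonempty, and infinitely many have at most $2^w$ vertices. König's lemma and Lemma 5 give a *computable* infinite tight sequence $(X_r)_{r\ge t_0}$.

For $T>t_0$, take an integer $T$-flow $x^T$ that attains $\mu_T(X_T)$. Let $L$ be its total flow from $X_r$ to $N_{r+1}\setminus X_{r+1}$, summed over $t_0\le r<T$. By (1) and tightness,

$$
\mu_T(X_T)=x^T(X_{t_0})+\sum_{r=t_0}^{T-1}b(X_r)-L\le\mu_{t_0}(X_{t_0})+\sum_{r=t_0}^{T-1}b(X_r)-L=\mu_T(X_T)-L.
$$

So $L=0$. No arc goes from $N_r\setminus X_r$ to $X_{r+1}$. A subsequential limit $x$ of the $x^T$ is therefore an integer feasible flow that sends nothing between the two sides from stage $t_0$ on.

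Consider the two networks induced by $(X_r)_{r\ge t_0}$ and by $(N_r\setminus X_r)_{r\ge t_0}$, with the inflow of $x$ added to the supplies in stage $t_0$. Both are computable and satisfy (N1)–(N3), and $x$ shows that both are feasible. Each has width at most $w-1$ infinitely often. By induction, each has a computable integer feasible flow. Combine these with the finitely many entries of $x$ before stage $t_0$, and put zero on the remaining arcs.

*Case 2: there is no infinite tight sequence.* We show that the network has computable horizons. Lemma 3, applied to the empty $0$-flow, then completes the proof.

Given $t$, search for $T>t$ such that every cut sequence of nontrivial sets on $[t,T]$ has total excess at least $B_t$. If there were no such $T$, König's lemma would give an infinite cut sequence of nontrivial sets with finite total excess. Excesses are integers, so some tail of it would be tight. The search therefore ends.

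Let $y\in F(t,T)$ and $T'>T$. Let $X$ be a cut sequence on $[t,T']$ with $X_{T'}$ trivial. For $t\le u\le T'$, put

$$
s_u:=y(X_t)+\sum_{r=t}^{u-1}b(X_r)-\mu_u(X_u).
$$

Then $s_t\ge-B_t$, and $s_{u+1}-s_u$ is the excess of the step $(X_u,X_{u+1})$.

If $X_t,\dots,X_T$ are all nontrivial, then $s_T\ge0$ by the choice of $T$. If some $X_u$ with $u\le T$ is trivial, extend $y$ to a $u$-flow $x$. Every $u$-flow has $x(X_u)=\mu_u(X_u)$, so (1) gives $s_u\ge0$. In either event $s_{T'}\ge0$, which is the condition of Lemma 2. Hence $y\in F(t,T')$ for every $T'$, and $F(t,T)=F(t,\infty)$. □

**Corollary 2.** Every network covered by Theorem 4 is approximable.

*Proof.* Fix the first $t$ stages of an integer optimal flow and apply Theorem 4 to the rest of the network. The resulting flow is computable and costs at most $Z^*+\epsilon_t$. □

In two situations, exact optimality is possible. The first uses partial solutions that are cheapest for their end states, as in the efficient solutions of Ryan et al. (1992).

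**Proposition 2.** Suppose that a feasible computable network satisfies (N1)–(N3), and that for some $M$ we have $\max\{w_t,B_t\}\le M$ for infinitely many $t$. Then it has a computable integer optimal flow.

*Proof.* Form a forest whose vertices at level $t$ are the vectors of inflows into $N_t$ produced by integer $t$-flows. By forward dynamic programming with fixed tie-breaking, label each vertex with a cheapest integer $t$-flow that produces it. Choose this label to extend the label of a vertex at level $t-1$, which becomes the parent. Infinitely many levels have at most $(M+1)^M$ vertices.

An integer optimal flow shows that every level has a label of cost at most $Z^*$. Vertices with such labels are closed under taking parents, so they contain an infinite branch. The labels on this branch form an optimal flow, which is computable by Lemma 5. □

**Proposition 3.** A computable network satisfying (N1)–(N4), $b\ge0$ and $\liminf_tw_t<\infty$ is solvable.

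*Proof.* A *ray* is an infinite directed path. Let $V_i$ be the least cost of a ray from $i$, and call the rays that attain it *optimal*. By (N3) and (N4), truncation computes $V_i$ to any precision. Integer feasible flows decompose into rays, so routing every supply along an optimal ray gives an optimal flow. Each arc receives flow from only finitely many nodes. It therefore suffices to give one algorithm that computes an optimal ray from any node $i$.

Choose a largest family $\gamma_1,\dots,\gamma_k$ of pairwise node-disjoint computable optimal rays. One exists because $k\le\liminf_tw_t$. Let $\Gamma$ be their set of nodes. Tails of optimal rays are optimal, which settles the case $i\in\Gamma$.

Let $i\notin\Gamma$. Then every optimal ray from $i$ meets $\Gamma$. Otherwise, apply Proposition 2 to the nodes reachable from $i$ without entering $\Gamma$, with a single unit of supply at $i$. This gives a computable optimal ray that avoids $\Gamma$, contrary to the choice of $k$.

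Let $a_T$ be the least cost of a path from $i$ to $N_T$ that avoids $\Gamma$. Let $u_T$ be the least value of $c(P)+V_v$ over paths $P$ from $i$ to nodes $v\in\Gamma$ in stages up to $T$. Empty minima are $+\infty$. For all large $T$ we have $u_T=V_i$ and, by König's lemma, $a_T>V_i$. A search over $T$ and over the precision therefore finds a $T$ with $u_T<a_T$. Since $\min\{a_T,u_T\}\le V_i\le u_T$, this $T$ has $u_T=V_i$.

It remains to select a path that attains $u_T$. Each candidate value is a known rational plus one of the numbers $c(\gamma_j)$. Build into the algorithm which differences $c(\gamma_j)-c(\gamma_{j'})$ are rational, together with the values of those that are. Any two candidates then have a known rational difference or are known to be unequal, so they can be compared in finite time. □

## 5 Networks that defeat every method

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. In this section, $f\ge1$ and $g\ge2$ are computable, nondecreasing and unbounded. Every network constructed is feasible and computable, satisfies (N1)–(N4), and has supplies in $\{-1,0,1\}$.

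### 5.1 Error bounds and rates

**Proposition 4.** There is a ladder with $B_t\le f(t)$ whose optimal value is not computable. In particular, it is not certifiable.

*Proof.* Let $k_0,k_1,\dots$ be a computable enumeration, without repetition, of the halting set $K$. Let $B_t$ start at zero and visit $k_0,k_1,\dots$ in turn. It moves one unit per stage toward its current target, and it waits whenever the move would violate $B_t\le f(t)$. This defines the supplies. Since $k_s\to\infty$, we have $m_t:=\min_{u\ge t}B_u\to\infty$.

Suppose that $Z^*$ is computable. Given $t\ge1$, find $T\ge t$ with $Z^*-Z_T<\beta^{t-1}$. Comparing the terms with $r=t-1$ in (2) gives $m_t=\min_{t\le u\le T}B_u$. So $m_t$ is computable. Given $n$, find $t$ with $m_t>n$. Then $n\in K$ if and only if $n$ is a target reached before stage $t$. This decides $K$, which is impossible. □

**Remark 2.** On this ladder, no algorithm generates feasible flows that converge in value to $Z^*$, since their costs and the $Z_T$ together would compute $Z^*$. Ryan and Smith (2018) allow an iteration to run forever once the current iterate is optimal. That allowance does not help here, because neither a computable flow nor a finitely supported computable dual solution has value $Z^*$. ◁

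On a ladder, finite horizons are still very accurate from time to time. By (2), $Z^*-Z_T\le\epsilon_T$ whenever $B_T=\min_{u\ge T}B_u$, and this happens infinitely often. With two ladders we can keep these good horizons apart. Hertling et al. (2023) found a related effect for sums of real numbers that are approximated from below.

**Theorem 5** (Lower bound for dual methods)**.** There is a feasible computable network satisfying (N1)–(N4), with three nodes per stage, that has the following property. Let an algorithm list a finitely supported dual feasible $\pi^n$ on each input $n$. Let $\rho(n)$ be a computable nonincreasing sequence of positive rationals that tends to zero. Then

$$
Z^*-D(\pi^n)\ge\rho(n)\qquad\text{for all but finitely many }n.
$$

*Proof.* Take two ladders, numbered $0$ and $1$, that share their disposal nodes. Then $Z_T$ and $Z^*$ are each a sum of two expressions of the form (2).

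View the stock of each ladder as a stack, where a unit supply pushes an item and a unit demand pops the top item. Suppose that an item pushed at stage $q$ is popped at stage $u$. The stock of that ladder is then at least $B_{q+1}$ at stages $q+1,\dots,u$ and falls below $B_{q+1}$ at stage $u+1$. By (2),

$$
Z^*-Z_T\ge\beta^q\qquad\text{for all }T\le u.\tag{3}
$$

*Construction.* Define $M_n:=(n+1)\big(1+\sum_{m<n}M_m\big)$. To *build pile $n$* is to push $M_n$ items onto stack $n\bmod2$. Let $p_n$ be the stage at which the current copy of pile $n$ was completed. We perform one push or pop per stage, in rounds $s=0,1,\dots$. Round $s$ has three steps.

1. Build pile $s$.
2. Call $n<s$ *due* if there is an $e\le n$ such that $\varphi_e(p_{n+1})$ halts within $s$ steps with output at most $s$, and $n$ has not yet served the pair $(e,p_{n+1})$.
3. If some $n$ is due, the least such $n$ *acts*. It marks one such pair as served, pops all piles above pile $n$ on its stack, and pops one item of pile $n$. It then rebuilds the removed piles in increasing order.

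The value $p_{n+1}$ changes only when some $m<n$ acts. Each value of $p_{n+1}$ causes at most $n+1$ actions of $n$. By induction, $n$ acts at most $M_n$ times, so pile $n$ always has an item when one is needed. The construction is thus well defined and computable, and the network is feasible.

Each pile is rebuilt only finitely often. From now on, $p_n$ denotes its final value. Round $s$ takes place at stages $s$ or later, so $p_n\ge n$.

*Finite horizons are slow.* Let $\varphi=\varphi_e$ be total and nondecreasing, and let $n\ge e$. The indices up to $n$ act only finitely often, so $n$ eventually serves the pair $(e,p_{n+1})$. It does so in a round $s\ge\varphi(p_{n+1})$. The item that it pops from pile $n$ was pushed no later than stage $p_n$.

Given $t\ge p_e$, take the largest $n$ with $p_n\le t$. Then $n\ge e$ and $p_{n+1}>t$. So some item pushed by stage $t$ is popped at stage $\varphi(t)$ or later. By (3),

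$$
Z^*-Z_{\varphi(t)}\ge\beta^t\qquad\text{for all }t\ge p_e.\tag{4}
$$

*All dual methods are slow.* From $\pi^n$, compute a stage $T_n$ from which it vanishes. Weak duality for the $T_n$-stage problem gives $D(\pi^n)\le Z_{T_n}$. Let $\nu(t)$ be the least $n$ with $\rho(n)\le\beta^{t+1}$, and put $\varphi(t):=\max_{n\le\nu(t)}T_n$. This function is computable and nondecreasing.

For large $n$, choose $t$ with $\beta^{t+1}<\rho(n)\le\beta^t$. Then $n<\nu(t)$, and $t$ is large enough for (4). Hence

$$
Z^*-D(\pi^n)\ge Z^*-Z_{\varphi(t)}\ge\beta^t\ge\rho(n).\qquad\square
$$

### 5.2 Primal solutions

In the next network, one paid unit of reserve protects against infinitely many wrong guesses. An optimal flow makes no wrong guess and needs no reserve.

**Proposition 5** (A gap for computable flows)**.** There is a network with $B_t\le f(t)$ and $w_t\le g(t)$ such that $Z^*=0$, some computable integer feasible flow costs $1$, and every computable feasible flow costs at least $1/2$.

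*Proof.* Stage $0$ is a root with supply $1$. It has an arc of cost $1$ to a reserve ray $h_1,h_2,\dots$ and a free arc to a disposal ray $d_1,d_2,\dots$. All other arcs are free.

Choose computably $2\le\tau_0<\tau_1<\cdots$ with $f(\tau_e)\ge e+2$ and $g(\tau_e)\ge2e+4$. *Gadget $e$* begins at a node in stage $\tau_e$ with supply $1$ and an incoming arc from $h_{\tau_e-1}$. Two otherwise disjoint paths, numbered $0$ and $1$, leave this node.

The two paths continue forever unless $\varphi_e(e)$ halts with an output $a\in\{0,1\}$, say after $s$ steps. In that case both end at stage $u_e$, the least odd multiple of $2^{e+1}$ that exceeds $\tau_e+s$. The last node $q_e$ of path $a$ gets a unit demand and an extra incoming arc from $h_{u_e-1}$. The last node of each path gets an arc to $h_{u_e+1}$. This network is computable and obeys both bounds.

To obtain cost zero, discard the root's unit and send each gadget's unit along the path that has the demand, or along either path if neither has one.

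To obtain a computable flow of cost $1$, put the root's unit in reserve and always use path $0$. When a demand appears on path $1$, the reserve unit meets it, and the gadget's unit becomes the new reserve. The $u_e$ are distinct even numbers, so a reserve unit is always in place when needed.

Now let $x$ be feasible with cost $z<1/2$, and suppose that $\varphi_e(e)=a\in\{0,1\}$. Let $U$ consist of $q_e$ and all nodes with a directed path to it. No arc enters $U$. Any other gadget that meets $U$ lies wholly in $U$ and has net supply zero. Thus $b(U)=1$, and exactly one unit leaves $U$. The root's disposal arc accounts for $1-z$ of it. So the first arc of path $1-a$ carries at most $z$, and the first arc of path $a$ carries at least $1-z$.

If $x$ is computable, approximate the flow on the first arc of path $0$ in gadget $e$ with error below $1/2-z$. Put $\psi(e)=1$ if the approximation exceeds $1/2$, and $\psi(e)=0$ otherwise. Then $\psi$ is total and computable, and $\psi(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. This fails when $e$ is an index of $\psi$. □

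**Proposition 6.** There is a network with $w_t\le g(t)$, a single unit of supply and no demands that is not solvable.

*Proof.* Put $k(t):=\lfloor\log_2\min\{g(t),t+1\}\rfloor$. Take a rooted tree in which each node of stage $t$ has $2^{k(t+1)-k(t)}$ children, and place the supply at the root. Let $\tau_e$ be the first stage with $k(\tau_e)\ge e+2$.

If $\varphi_e(e)$ halts after $s$ steps and names a node of stage $\tau_e$, *mark* that node. Give the cost $\beta^{\tau_e+s}$ to every arc of its subtree that leaves stage $\tau_e+s$. All other arcs are free. In any stage, the subtrees of marked nodes cover a fraction at most $\sum_e2^{-e-2}=1/2$ of the nodes. By König's lemma some ray avoids them all, so $Z^*=0$.

From a computable feasible flow $x$ we can compute, for each $e$, a node $\psi(e)$ of stage $\tau_e$ with positive inflow. When $e$ is an index of $\psi$, that node is marked. Hence $Z(x)>0$. □

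*Proof of Theorem 1.* Proposition 2 covers the case where $f$ and $g$ are both bounded. Propositions 1 and 6 cover bounded $f$ with unbounded $g$. Corollary 2 and Proposition 4 cover unbounded $f$ with bounded $g$. Proposition 5 covers the last case. The pure supply statements follow from Propositions 1, 3 and 6. □

## 6 Conclusion

For layered networks satisfying (N1)–(N4), we have determined which guarantees of the pure supply theory survive the addition of demands. Vanishing error bounds can fail with two nodes per stage. With three, all methods that list finitely supported dual solutions can be slower than every computable rate. Among computable nondecreasing bounds on the stock, exactly the bounded ones restore certification. This gives a computational meaning to the bounded flow between stages that appears in Sharkey and Romeijn (2008).

Our positive results use the layered structure. Arcs that skip stages can be subdivided, but they then count toward the width. Lemma 4 also uses (N4), and we do not know the optimal number of revisions when a surplus can become trapped.

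## A The error estimate of the pure supply primal-dual method

Corollary 1 of Ryan and Smith (2018) bounds the primal error of their Primal-Dual Method by the cost of the flow on tree arcs with $\pi_i-\pi_j\ne c_{ij}$. We show that this estimate fails and that the primal values can converge arbitrarily slowly. We examined only the version dated June 25, 2018. The weak duality bound $Z(x^n)-D(\pi^n)$ remains valid.

The method starts from $\pi=0$, with a cheapest outgoing arc at each node. Each iteration selects a node of largest slack $\min_j(c_{ij}+\pi_j)-\pi_i$ and removes that slack. It then removes any new slack at previously selected nodes. With positive costs, a node keeps its initial arc until it is selected. Throughout, $0\le\pi_i\le V_i$, so the slack at $i$ is at most $V_i$.

Take the ladder graph with one unit of supply at $h_0$ and no other supply or demand. Fix any integers $3\le n_0<n_1<\cdots$ and put $\eta_t:=2^{-n_t-3}$. Replace the costs by

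$$
c(h_t,h_{t+1})=2\eta_t,\qquad c(h_t,d_{t+1})=\eta_t,\qquad c(d_t,d_{t+1})=2^{-t}.
$$

The slack at $h_t$ never exceeds $V_{h_t}\le4\eta_t$. In iteration $n$, one of $d_0,\dots,d_{n-1}$ is still unselected and has slack at least $2^{1-n}$. So $h_t$ is not selected during the first $n_t$ iterations.

For $n\le n_t$, the primal path therefore leaves the holding nodes at some stage $\tau\le t$. It follows that

$$
Z(x^n)-Z^*\ge2^{-\tau}-4\eta_\tau\ge2^{-t-1}.
$$

Since the $n_t$ can grow as fast as we like, no rate holds uniformly, even with two nodes per stage.

The first $n_0$ iterations select $d_0,\dots,d_{n_0-1}$ in order and leave their outgoing arcs balanced. The claimed estimate is then at most $\eta_0+2^{1-n_0}<1/2$, while the true error is at least $1/2$.
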